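# Maximin Estimating Equations for a Normal Mean Vector with Fixed or Divergent Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual empirical likelihood test for a $d$-dimensional mean uses $d$ estimating equations. Peng, Qi and Wang [*Statist. Sci.* **29** (2014) 113–127] replaced them by one quadratic and one linear equation on pairs of observations, and left the choice of the linear equation open. We consider all unbiased systems of $k<d$ square-integrable equations on disjoint blocks of observations. For normal data, we find the largest noncentrality parameter that such a system can guarantee against local alternatives at a given Euclidean distance. The formula is asymptotically exact, uniformly in $k$, $d$, the block size and the covariance matrix. It is attained by the $k-1$ leading principal components together with a single quadratic equation in the remaining ones. The proof is topological. For fixed $k$ and data whose projections have bounded kurtosis, we also estimate the equations from a vanishing fraction of the sample, with no restriction on the growth of $d$ and no eigenvalue gap. The resulting test has a chi-square limit and attains the optimal noncentrality, except at one borderline order of the largest eigenvalue, where it attains at least a quarter of it.

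*Key words and phrases:* Empirical likelihood, estimating equations, high-dimensional mean, maximin test.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent and identically distributed random vectors in $\mathbb R^d$ with mean $\mu$ and positive definite covariance matrix $\Sigma$, and consider testing $H_0:\mu=\mu_0$ against $H_a:\mu\ne\mu_0$. For fixed $d$, Owen (1990) applied empirical likelihood to the $d$ equations $E(X_1-\mu_0)=0$. This method extends to moderately growing $d$ (Hjort, McKeague and Van Keilegom, 2009; Chen, Peng and Qin, 2009). For larger $d$ one may use the statistics of Bai and Saranadasa (1996) and Chen and Qin (2010), whose null limits depend on the dimension and on $\Sigma$.

Peng, Qi and Wang (2014) obtained a single calibration for fixed and divergent $d$. They divided the sample into $m=[n/2]$ pairs and applied empirical likelihood to the two equations
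$$
E\{(X_1-\mu_0)^T(X_2-\mu_0)\}=0,\qquad E\{\mathbf 1_d^T(X_1+X_2-2\mu_0)\}=0, \tag{1}
$$
where $\mathbf 1_d=(1,\ldots,1)^T$. Under a factor model, their statistic is asymptotically chi-square with two degrees of freedom and noncentrality parameter
$$
\frac{m\|\mu-\mu_0\|^4}{\operatorname{tr}(\Sigma^2)}+\frac{2m\{\mathbf 1_d^T(\mu-\mu_0)\}^2}{\mathbf 1_d^T\Sigma\mathbf 1_d}.
$$
Only the fourth-order term is left when $\mu-\mu_0$ is orthogonal to $\mathbf 1_d$. The authors noted that $\mathbf 1_d$ can be replaced and that further equations can be added, and they asked for the optimal linear functionals.

The classical theory of optimal estimating equations (Godambe, 1960; Qin and Lawless, 1994) does not answer this, since it uses at least as many equations as parameters. Moment conditions with a degenerate derivative are known to produce $n^{-1/4}$ rates; see Dovonon and Renault (2013). For two-sample problems, Ma, Lan and Wang (2015) and Aoshima and Yata (2018) improved quadratic statistics by removing factors or well-separated leading principal components. Wang (2027) studies when this adjustment costs power, and obtains maximin results among tests based on the residuals and one nonnegative quadratic form. Kim and Ramdas (2024) take a different route and project one half of the sample on the mean of the other half. We are not aware of an optimality result over arbitrary systems of fewer than $d$ equations.

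Nothing in the method behind (1) requires the equations to be linear or quadratic. This leads to the following question. Suppose that one may choose any $k<d$ unbiased equations, each involving $b$ observations. How large can the smallest noncentrality over $\|\mu-\mu_0\|=\rho$ be made?

We answer this question for normal data and local alternatives. An asymptotically optimal system consists of the $k-1$ leading principal components and one quadratic equation in the remaining components. Neither further quadratic equations nor any other nonlinear equations improve on it. In particular, for fixed $\Sigma$ and $b$, even $d-1$ equations cannot improve the worst-case rate $n^{-1/4}$ of (1). For fixed $k$, and under moment and eigenvalue conditions, we turn this into a sharp bound on the power of the empirical likelihood test. We also give a version of the optimal test that does not require $\Sigma$.

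A single least favorable prior cannot give the bound, because the alternatives that are hard to detect depend on the equations. We use a topological argument in the spirit of the waist theorem of Gromov (2003). It combines $p$-plurisubharmonic functions and their Morse-theoretic properties (see Harvey and Lawson, 2013), the duality of Edwards (1966) and Brouwer's fixed point theorem.

Section 2 contains the methodology and the main results. Section 3 gives a numerical comparison, and Section 4 contains the proofs.

## 2. Methodology

From now on take $\mu_0=0$. Let $0<\lambda_1\le\cdots\le\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_1,\ldots,e_d$, and put
$$
\Lambda_j=\sum_{i=1}^{d-j+1}\lambda_i^2,\qquad 1\le j\le d.
$$
Thus $\Lambda_j$ is $\operatorname{tr}(\Sigma^2)$ with its $j-1$ largest terms removed.

Divide the sample into $m=[n/b]$ blocks of size $b\ge2$. For a measurable function $g:(\mathbb R^d)^b\to\mathbb R^k$, let $Y_i$ be the value of $g$ on the $i$th block, and define
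$$
l_g=-2\log\sup\Big\{\prod_{i=1}^m(mp_i):\ p_i\ge0,\ \sum_{i=1}^mp_i=1,\ \sum_{i=1}^mp_iY_i=0\Big\}.
$$
The test rejects when $l_g>\xi_{1-\alpha}$, the $(1-\alpha)$th quantile of $\chi^2_k$. Write $\pi(\tau)=P(\chi^2_{k,\tau}>\xi_{1-\alpha})$, where $\tau$ is the noncentrality parameter.

Let $\mathcal G_k$ be the class of all $g$ with the following two properties:

- $g$ has a finite nonsingular covariance matrix $\Omega$ under sampling from $N(0,\Sigma)$;
- $g$ has mean zero under sampling from $N(0,\Sigma')$ for all $\Sigma'$ in some neighborhood of $\Sigma$.

No smoothness is assumed, and $g$ may depend on $n$, $\Sigma$ and $\rho$. Let $\psi_g(\mu)$ be the mean of $g$ under sampling from $N(\mu,\Sigma)$. The noncentrality of the system is
$$
\tau_g(\mu)=m\,\psi_g(\mu)^T\Omega^{-1}\psi_g(\mu).
$$

The following systems will be enough. For a $d\times(k-1)$ matrix $C$ of full rank and $H=C\Gamma C^T$ with $\Gamma$ symmetric, put
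$$
g_{C,H}(x_1,\ldots,x_b)=\Big(\sum_{i<j}x_i^T(I-H)x_j,\ \ C^T\sum_{i}x_i\Big). \tag{2}
$$
System (1) is the case $k=b=2$, $C=\mathbf 1_d$, $H=0$. Let $g^*$ denote the case $C=(e_{d-k+2},\ldots,e_d)$, $H=CC^T$. Finally, for $\rho>0$ define
$$
\tau_1=\frac{mb\rho^2}{\lambda_d},\qquad \tau_2=m\binom b2\frac{\rho^4}{\Lambda_k},\qquad
\tau^*=\min_{0\le t\le1}\{\tau_1t+\tau_2(1-t)^2\}. \tag{3}
$$
Explicitly, $\tau^*=\tau_2$ if $\tau_1\ge2\tau_2$, and $\tau^*=\tau_1-\tau_1^2/(4\tau_2)$ otherwise.

Our first result is nonasymptotic. Local alternatives are those with $\tau^*=o(m)$.

**Theorem 1.** *Assume $1\le k<d$, $b\ge2$ and $\tau^*\le m/60$. Then*
$$
\tau^*\le\min_{\|\mu\|=\rho}\tau_{g^*}(\mu)\le\sup_{g\in\mathcal G_k}\ \min_{\|\mu\|=\rho}\tau_g(\mu)\le\tau^*\{1+253(\tau^*/m)^{1/5}\}.
$$

In the rest of this section $k$ is fixed, $m\to\infty$, and $d>k$, $b$, $\Sigma$, $\rho$ and $g$ may all depend on $n$.

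A bound on the noncentrality does not by itself bound the power, since the variance and the tails of $g$ may change under the alternative. The next theorem deals with this while making assumptions on $g$ under the null hypothesis only:

(C1): $E(g^T\Omega^{-1}g)^2=O(1)$ under sampling from $N(0,\Sigma)$;

(C2): $\Lambda_k/\Lambda_{k+1}=o(m^{1/2})$.

**Theorem 2.** *Assume that the data are $N(\mu,\Sigma)$, that $g\in\mathcal G_k$, and that (C1) and (C2) hold. Then*
$$
\inf_{\|\mu\|=\rho}P_\mu(l_g>\xi_{1-\alpha})\le\pi(\tau^*)+o(1).
$$

Normality is not needed to attain this bound. It is enough to assume:

(C3): $X_i=\mu+\Sigma^{1/2}Z_i$, where $EZ_i=0$, $\operatorname{Var}(Z_i)=I$ and $E(a^TZ_i)^4\le\kappa\|a\|^4$ for all $a\in\mathbb R^d$, with a fixed $\kappa\ge3$.

For the system (2), put
$$
R(H)=\operatorname{tr}[\{(I-H)\Sigma\}^2],\qquad \mu_\perp=\mu-\Sigma C(C^T\Sigma C)^{-1}C^T\mu
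$$
and
$$
\tau_{C,H}(\mu)=mb\,\mu^TC(C^T\Sigma C)^{-1}C^T\mu+m\binom b2\frac{\|\mu_\perp\|^4}{R(H)}.
$$
The Eckart–Young theorem gives $R(H)\ge\Lambda_k>0$.

**Theorem 3.** *Assume (C3). Then, uniformly in $\mu$ and in the systems $g=g_{C,H}$,*
$$
P_\mu(l_g>\xi_{1-\alpha})=\pi\{\tau_{C,H}(\mu)\}+o(1).
$$
*In particular, $l_g$ converges in distribution to $\chi^2_k$ under $H_0$, and the test based on $g^*$ has power at least $\pi(\tau^*)-o(1)$ uniformly on $\|\mu\|\ge\rho$.*

**Corollary 1.** *Let $k=b=2$. Assume normal data, (C2) and $m\rho^4/\operatorname{tr}(\Sigma^2)\to\tau_0\in(0,\infty)$. Then the test based on (1) attains the bound in Theorem 2 if and only if $\lambda_d^2/\operatorname{tr}(\Sigma^2)\to0$.*

Next we remove the dependence of $g^*$ on $\Sigma$, which arises when $k\ge2$. Choose integers $p$ and $N$ with $p\to\infty$, $p^4/N\to0$ and $N/n\to0$. Set aside $2p+4N$ observations, and label their differences $(X_{2i-1}-X_{2i})/\sqrt2$ as $D_1,\ldots,D_p,V_1,\ldots,V_{2N}$. Put $\hat\Sigma=N^{-1}\sum_{i\le N}V_iV_i^T$ and proceed as follows.

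1. Choose a matrix $Q$ whose columns are a basis of the span of $D_1,\ldots,D_p$, normalized so that $Q^T\hat\Sigma Q=I$.
2. By least squares, find a symmetric $\tilde\Gamma$ minimizing $\hat R(Q\Gamma Q^T)$, where
$$
\hat R(H)=\frac1N\sum_{i=1}^N\{V_i^T(I-H)V_{N+i}\}^2 .
$$
3. Take the $k-1$ eigenvalues $\gamma_j$ of $\tilde\Gamma$ that are largest in absolute value, with orthonormal eigenvectors $w_j$. Put $\hat C=(Qw_1,\ldots,Qw_{k-1})$ and $\hat H=\hat C\operatorname{diag}(\gamma_j)\hat C^T$.

If these steps cannot be carried out, take any fixed $\hat C$ and $\hat H=0$. Let $\hat l$ be the statistic obtained by applying $g_{\hat C,\hat H}$ to the remaining observations. Note that $(\hat C,\hat H)$ does not depend on $\mu$.

**Theorem 4.** *Assume (C3) and $k\ge2$. Then $R(\hat H)/\Lambda_k\to1$ in probability, and $\hat l$ converges in distribution to $\chi^2_k$ under $H_0$. Moreover,*
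$$
\inf_{\|\mu\|\ge\rho}P_\mu(\hat l>\xi_{1-\alpha}\mid\hat C,\hat H)\ge\pi(\tau^*/4)-o_p(1).
$$
*If $\lambda_d^2/(m\Lambda_k)$ tends to zero or to infinity, then $\tau^*/4$ can be replaced by $\tau^*$.*

**Remark 1.** By (3), $\tau^*$ is of order one exactly when
$$
\rho^2\asymp\frac{\lambda_d}{n}+\sqrt{\frac{\Lambda_k}{nb}}.
$$
For fixed $\Sigma$ and $b$, this gives $\rho\asymp n^{-1/4}$ for every $k<d$, whereas $d$ equations give $n^{-1/2}$. For $\Sigma=I$, Theorem 1 shows that $k$ equations improve the guaranteed local noncentrality of one equation by the factor $d/(d-k+1)$. Thus $d/2$ equations only double it, approximately.

**Remark 2.** Condition (C3) holds under model B of Peng, Qi and Wang (2014) with nonsingular $\Sigma$. Both (C2) and $\lambda_d^2/(m\Lambda_k)\to0$ hold when the eigenvalues are bounded away from zero and infinity, and they also allow diverging eigenvalues. Theorem 4 neither claims nor needs that $\hat C$ is consistent for the leading eigenvectors. We have not shown that the full value $\tau^*$ can be attained without knowledge of $\Sigma$ when $\lambda_d^2\asymp m\Lambda_k$.

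**Remark 3.** Theorems 1 and 2 describe what can be guaranteed once the equations have been chosen. They do not bound the power averaged over random equations, such as those of Kim and Ramdas (2024). Theorem 2 also does not cover the complete $U$-statistic of Chen and Qin (2010). Both of those tests have a better rate when $\Sigma=I$. By Remark 1, the gap can be made to grow arbitrarily slowly by enlarging the blocks, a device used for kernel tests by Zaremba, Gretton and Blaschko (2013).

## 3. Numerical Study

We compare the system (1) with $g^*$ for $k=b=2$. The values below come from the limiting formulas and are not simulation results. Consider three covariance models.

*Model 1:* $\Sigma$ is tridiagonal, with diagonal $(1,2,\ldots,2)$ and adjacent entries equal to $1$.

*Model 2:* $\Sigma=(0.5^{|i-j|})_{1\le i,j\le d}$.

*Model 3:* $\Sigma=(I+\mathbf 1_d\mathbf 1_d^T)/2$.

The first two are those simulated by Peng, Qi and Wang (2014). In both, $\lambda_d\le4$ and $\operatorname{tr}(\Sigma^2)\ge d$. By Corollary 1, for normal data and $d\to\infty$, no other two equations satisfying (C1) give a larger limiting worst-case power than (1).

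In Model 3 the vector $\mathbf 1_d$ is already the optimal linear functional. However, $\operatorname{tr}(\Sigma^2)=(d^2+3d)/4$, while $\Lambda_2=(d-1)/4$. The system $g^*$ differs from (1) only in that each vector is centered at the average of its coordinates before the inner product is taken. Table 1 gives the value of $\rho^2$ at which the smallest noncentrality equals $9.63$, which corresponds to power $0.8$ at level $0.05$.

*Table 1. Squared distance needed for limiting worst-case power 0.8 in Model 3, with $n=300$.*

| $d$ | 5 | 20 | 50 | 200 |
|---|---|---|---|---|
| System (1) | 0.80 | 2.72 | 6.52 | 25.53 |
| System $g^*$ | 0.25 | 0.56 | 1.06 | 3.47 |

In the worst case, therefore, a linear equation helps because it allows a noisy direction to be removed from the quadratic equation.

## 4. Proofs

We write $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$ and $\mathbb S$ for its boundary. Let $t$ be the minimizer in (3), and put
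$$
x_0=\sqrt t\,e_d,\qquad q^2=\frac{\tau^*}m,\qquad r_0^2=\frac{b\rho^2}{\lambda_d},\qquad r_j^2=\binom b2\frac{\rho^4}{\Lambda_j}\quad(j\ge1).
$$
Then $q^2=r_0^2t+r_k^2(1-t)^2\le r_k^2$. Moreover,
$$
t>0\quad\text{implies}\quad r_0^2<2r_k^2\ \text{ and }\ q^2=r_0^2-r_0^4/(4r_k^2)\ge r_0^2/2. \tag{4}
$$

For $1\le j\le d$, let $\mathcal K_j$ be the set of $\Phi\in C^\infty(\mathbb R^d)$ such that, at every $x\in\mathbb B$, the sum of the $d-j+1$ largest eigenvalues of $\Sigma\nabla^2\Phi(x)\Sigma$ is nonpositive. By Ky Fan's principle, this means that
$$
\operatorname{tr}\{\Sigma\Pi\Sigma\,\nabla^2\Phi(x)\}\le0\quad\text{for every orthogonal projection }\Pi\text{ of rank }d-j+1. \tag{5}
$$
Up to sign and a linear change of variables, these are the $(d-j+1)$-plurisubharmonic functions of Harvey and Lawson (2013). We use three elementary facts.

- $\mathcal K_j$ is a convex cone containing the affine functions, and $\mathcal K_{j+1}\subset\mathcal K_j$.
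- The Hessian of $\Phi\in\mathcal K_j$ has at least $j$ nonpositive eigenvalues on $\mathbb B$, by Sylvester's law of inertia.
- $\min_{\mathbb B}\Phi=\min_{\mathbb S}\Phi$, because $\Phi-\eta\|x\|^2$ has no interior minimum for any $\eta>0$.

Let $\mathcal J_j$ be the set of probability measures $\nu$ on $\mathbb S$ such that $\int\Phi\,d\nu\le\Phi(x_0)$ for all $\Phi\in\mathcal K_j$.

In the first two lemmas, $\mathcal Y$ is either the unit sphere of $\mathbb R^j$ or the closed unit ball of $\mathbb R^{j-1}$. In both cases it has dimension $j-1$. Lemma 1 is related to the index conditions for quadratic maps in Agrachev and Sachkov (2004). Lemma 2 follows directions of negative curvature to the sphere, as in Subag (2021), but does so continuously in a parameter.

**Lemma 1.** *Let $a(y)\in\mathbb R^d$ and a symmetric matrix $A(y)$ be Lipschitz functions of $y\in\mathcal Y$, and assume that each $A(y)$ has at least $j$ negative eigenvalues. For every $\eta>0$ there is a Lipschitz map $\omega:\mathcal Y\to\mathbb S$ with $\omega^TA\omega\le0$ and $a^T\omega\le\eta$.*

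*Proof.* Let $A^-(y)$ be the projection of $-A(y)$ on the cone of positive semidefinite matrices. It is Lipschitz in $y$, and by compactness its $j$ largest eigenvalues are bounded away from zero.

Call a vector $w$ with $\|w\|\le\eta$ bad if $A^-(y)\{w-a(y)\}=0$ for some $y$. Cover $\mathcal Y$ by $O(\delta^{1-j})$ balls of radius $\delta$ with centers in $\mathcal Y$. A bad $w$ satisfies $\|A^-(y_0)\{w-a(y_0)\}\|=O(\delta)$ at some center $y_0$. For each center, this confines $w$ to a set of volume $O(\delta^j)$. Letting $\delta\to0$ shows that the bad vectors form a null set.

Take a $w$ that is not bad, and put $z=A^-(w-a)$ and $\omega=z/\|z\|$. Since $z$ lies in the range of $A^-$, we have $z^TAz\le0$. Also,
$$
a^Tz=w^Tz-(w-a)^TA^-(w-a)\le\eta\|z\|. \qquad\square
$$

**Lemma 2.** *Let $\Phi(y,x)$ be a finite linear combination of functions of $x$ in $\mathcal K_j$, with nonnegative coefficients that are Lipschitz in $y\in\mathcal Y$. Let $\zeta:\mathcal Y\to\mathbb B$ be Lipschitz, with $\Phi(y,\zeta(y))<c$ for all $y$. Then there is a Lipschitz map $z:[0,1]\times\mathcal Y\to\mathbb B$ such that*
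$$
z(0,y)=\zeta(y),\qquad z(1,y)\in\mathbb S,\qquad\Phi(y,z(s,y))<c\quad\text{for all }s,y,
$$
*and $z(s,y)=\zeta(y)$ whenever $\zeta(y)\in\mathbb S$.*

*Proof.* We suppress the argument $y$. Choose $\gamma>0$ with $\Phi(\zeta)\le c-5\gamma$ on $\mathcal Y$. Fix a large $K>\gamma$ and then a small $\varepsilon\in(0,1)$. Put
$$
\beta_i=\gamma+i\gamma\varepsilon^2/16,\qquad\Psi_i(x)=\Phi(x)+\beta_i(1-\|x\|^2),
$$
and let $J$ be the first index with $\beta_J\ge K$, so that $\beta_J\le2K$. For small $\varepsilon$, the matrix
$$
\nabla^2\Psi_i+\gamma I=\nabla^2\Phi-(2\beta_i-\gamma)I
$$
has at least $j$ negative eigenvalues on $\|x\|\le1+\varepsilon$.

Start with $z_0=(1+\varepsilon)\zeta$. Given a Lipschitz map $z_i$ with $\|z_i\|\le1+\varepsilon$, apply Lemma 1 with $A=\nabla^2\Psi_i(z_i)+\gamma I$, $a=\nabla\Psi_i(z_i)$ and $\eta=\gamma/(J\varepsilon)$ to obtain $\omega_i$. Put
$$
\sigma_i=\min(\varepsilon,\,1+\varepsilon-\|z_i\|),\qquad z_{i+1}=z_i+\sigma_i\omega_i.
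$$
Then $z_{i+1}$ is Lipschitz and $\|z_{i+1}\|\le1+\varepsilon$. The third derivatives of $\Psi_i$ are those of $\Phi$. Hence, for small $\varepsilon$, Taylor's formula gives
$$
\Psi_i(z_i+s\omega_i)\le\Psi_i(z_i)+\gamma/J-\gamma s^2/4,\qquad0\le s\le\sigma_i. \tag{6}
$$
If $\sigma_i\le\varepsilon/2$, then $\|z_{i+1}\|\ge1+\varepsilon-2\sigma_i\ge1$. Therefore, in all cases,
$$
(\beta_{i+1}-\beta_i)(1-\|z_{i+1}\|^2)\le\gamma\sigma_i^2/4,
$$
and (6) yields $\Psi_{i+1}(z_{i+1})\le\Psi_i(z_i)+\gamma/J$.

For small $\varepsilon$ we have $\Psi_0(z_0)\le c-3\gamma$. Thus $\Psi_i\le c-2\gamma$ on the segment $[z_i,z_{i+1}]$ for $i<J$, and $\Psi_J(z_J)\le c-2\gamma$. Since $1-\|x\|^2\ge-3\varepsilon$ on these segments, it follows that
$$
\Phi\le c-2\gamma+6K\varepsilon\le c-\gamma
$$
along the polygon $z_0,\ldots,z_J$. Since $\Phi$ is bounded on $\|x\|\le2$, the bound on $\Psi_J(z_J)$ also gives $\|z_J\|\ge1-O(1/K)$.

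Add to the polygon the initial segment $[\zeta,z_0]$ and the final segment $[z_J,z_J/\|z_J\|]$, and compose the resulting path with $x\mapsto x/\max(1,\|x\|)$. Every point of the new path is within $O(\varepsilon+1/K)$ of the polygon, so $\Phi<c$ on it when $K$ is large and $\varepsilon$ is small. If $\|\zeta\|=1$, then every $\sigma_i$ is zero and the new path is constant. $\square$

The next lemma turns bounds on averages into a bound at a single point.

**Lemma 3.** *Let $k<d$, and let $\psi:\mathbb S\to\mathbb R^k$ and $f:\mathbb S\to[0,\infty)$ be continuous. Assume that, for some $\delta_1,\delta_2,\delta_3\ge0$,*
$$
\Big\|\int\psi\,d\nu\Big\|\le\delta_1\ \ (\nu\in\mathcal J_k),\qquad\int f\,d\nu\le\delta_2\ \ (\nu\in\mathcal J_{k+1}),\qquad\|\psi\|\le f+\delta_3 .
$$
*Then there is an $x\in\mathbb S$ with $\|\psi(x)\|\le\delta_1+2\delta_2$ and $f(x)\le\delta_1+2\delta_2+\delta_3$.*

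*Proof.* We first prove the form of Edwards' duality that we need. Let $h$ be continuous on $\mathbb S$, with $\int h\,d\nu<c$ for all $\nu\in\mathcal J_j$. Then
$$
\text{some }\Phi\in\mathcal K_j\text{ satisfies }\Phi>h\text{ on }\mathbb S\text{ and }\Phi(x_0)<c. \tag{7}
$$
Otherwise the convex set $\{\Phi|_{\mathbb S}-h:\Phi\in\mathcal K_j,\ \Phi(x_0)<c\}$ misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems then give a probability measure $\nu$ with $\int\Phi\,d\nu\le\int h\,d\nu$ for all such $\Phi$. Apply this to $c'+s\{\Phi-\Phi(x_0)\}$, with arbitrary $\Phi\in\mathcal K_j$, $c'<c$ and $s\ge0$. We obtain $\nu\in\mathcal J_j$ and $\int h\,d\nu\ge c$, a contradiction.

Fix $\eta>0$. By (7), there is a $\Theta\in\mathcal K_{k+1}$ with $\Theta>f$ on $\mathbb S$ and $\Theta(x_0)<\delta_2+\eta$. Likewise, for every unit vector $y\in\mathbb R^k$ there is a $\Phi(y,\cdot)\in\mathcal K_k$ with
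$$
\Phi(y,\cdot)>y^T\psi\ \text{ on }\mathbb S,\qquad\Phi(y,x_0)<\delta_1+\eta.
$$
A function that works for $y$ also works for nearby vectors. Using a finite partition of unity, we may therefore take $\Phi$ to be of the form required in Lemma 2.

Put $c=\delta_1+2\delta_2+3\eta$. Apply Lemma 2 with $j=k$, on the unit sphere of $\mathbb R^k$, to $\Phi+2\Theta$ and $\zeta\equiv x_0$. Call the resulting map $z$. We have $\Theta>0$ on $\mathbb S$. We also have $\Phi(y,\cdot)+\Theta\ge-\delta_3$ on $\mathbb S$, and hence on $\mathbb B$. Consequently,
$$
y^T\psi(z(1,y))<c,\qquad\Theta(z(s,y))<c+\delta_3. \tag{8}
$$

Now define a Lipschitz map on the unit ball of $\mathbb R^k$ by $\zeta(y)=x_0$ for $\|y\|\le1/2$, and $\zeta(y)=z(2\|y\|-1,y/\|y\|)$ otherwise. Apply Lemma 2 again, this time with $j=k+1\le d$, the function $\Theta$ and the level $c+\delta_3$. The endpoint of the homotopy is a continuous map $\zeta_1$ from the ball into $\mathbb S$ such that $f(\zeta_1)<c+\delta_3$, and $\zeta_1(y)=z(1,y)$ for $\|y\|=1$.

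If $\psi\circ\zeta_1$ has no zero, Brouwer's theorem gives a point
$$
y=\psi(\zeta_1(y))/\|\psi(\zeta_1(y))\|.
$$
This $y$ is a unit vector, so (8) gives $\|\psi(\zeta_1(y))\|=y^T\psi(z(1,y))<c$. Whether or not there is a zero, some $x\in\mathbb S$ therefore has $\|\psi(x)\|<c$ and $f(x)<c+\delta_3$. Let $\eta\to0$ and use compactness. $\square$

**Lemma 4.** *Let $\nu\in\mathcal J_j$, $a\in\mathbb R^d$ and $\vartheta=\|\Sigma a\|/\sqrt{\Lambda_j}$. Then $\nu$ has mean $x_0$, and*
$$
\int\{a^T(x-x_0)\}^2d\nu\le(1-t)\vartheta^2 .
$$
*If $\vartheta\le2/5$, then also $\int e^{a^T(x-x_0)}d\nu\le2$.*

*Proof.* The mean is $x_0$ because $\mathcal K_j$ contains all linear functions. Let $M=\Sigma\Pi\Sigma$ be as in (5), and put $T=\operatorname{tr}M$. Ky Fan's principle gives $T\ge\Lambda_j$, so $a^TMa\le\|\Sigma a\|^2\le\vartheta^2T$. Also, $x^TMx\le T$ on $\mathbb B$.

It follows that $(a^Tx)^2-\vartheta^2\|x\|^2$ belongs to $\mathcal K_j$, which gives the first bound. For $\Phi(x)=e^{a^Tx}(2-\|x\|^2)$ and $x\in\mathbb B$,
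$$
\operatorname{tr}(M\nabla^2\Phi)=e^{a^Tx}\{(2-\|x\|^2)a^TMa-4a^TMx-2T\}\le e^{a^Tx}T(2\vartheta^2+4\vartheta-2).
$$
Thus $\Phi\in\mathcal K_j$ when $\vartheta\le2/5$, which gives the second bound. $\square$

Let $E_0$ denote expectation for one block from $N(0,\Sigma)$. For $x\in\mathbb S$, let $L_x$ be the likelihood ratio of a block from $N(\rho x,\Sigma)$ with respect to this law. Then
$$
E_0(L_xL_{x'})=e^W,\qquad W=b\rho^2x^T\Sigma^{-1}x'.
$$
Given $\nu$, expectations involving $W$ are taken with $x$ and $x'$ drawn independently from $\nu$.

**Lemma 5.** *Assume $r_k\le1/5$.*

*(i) If $j\in\{k,k+1\}$ and $\nu\in\mathcal J_j$, then $Ee^{\pm W/(5r_j)}\le3$.*

*(ii) If $\nu\in\mathcal J_k$, $g\in\mathcal G_k$ and $\Omega=I$, then $\|\int\psi_g(\rho x)\,d\nu\|^2\le q^2+253r_k^3$.*

*Proof.* (i) Given $x'$, apply Lemma 4 with $a=\pm b\rho^2\Sigma^{-1}x'/(5r_j)$. Here $\vartheta^2=b^2/\{25\binom b2\}\le4/25$. By (4),
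$$
|a^Tx_0|\le r_0^2\sqrt t/(5r_j)\le2r_k/5\le0.08,
$$
and $2e^{0.08}<3$.

(ii) Put
$$
\bar L=\int L_x\,d\nu,\qquad G=\rho^2\Sigma^{-1/2}\Big(\int xx^Td\nu\Big)\Sigma^{-1/2},\qquad S_G=\frac12\sum_{i=1}^b(Z_i^TGZ_i-\operatorname{tr}G),
$$
where $Z_i=\Sigma^{-1/2}X_i$. The variable $S_G$ is the score at $\varepsilon=0$ for the covariance matrices $\Sigma^{1/2}(I+\varepsilon G)\Sigma^{1/2}$. Since $g$ is square integrable and has mean zero along this family, $E_0(gS_G)=0$. Hence
$$
\int\psi_g(\rho x)\,d\nu=E_0\{g(\bar L-1-S_G)\}.
$$
Direct calculation gives $E_0S_G^2=E_0(\bar LS_G)=b\|G\|_F^2/2$, $EW=r_0^2t$ and $EW^2=b^2\|G\|_F^2$. By Bessel's inequality,
$$
\Big\|\int\psi_g(\rho x)\,d\nu\Big\|^2\le E_0(\bar L-1-S_G)^2=r_0^2t+\binom b2\|G\|_F^2+\sum_{i\ge3}\frac{EW^i}{i!}. \tag{9}
$$

The covariance matrix $\Sigma_\nu$ of $\nu$ has trace $1-t$, and Lemma 4 gives $\Sigma_\nu\preceq(1-t)\Sigma^2/\Lambda_k$. Thus
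$$
\|\Sigma^{-1/2}\Sigma_\nu\Sigma^{-1/2}\|_F^2=\operatorname{tr}(\Sigma^{-1}\Sigma_\nu\Sigma^{-1}\Sigma_\nu)\le(1-t)^2/\Lambda_k .
$$
Using $\int xx^Td\nu=x_0x_0^T+\Sigma_\nu$ and $r_0^2t\le r_k^2$, we obtain
$$
\binom b2\|G\|_F^2\le\{r_0^2t+r_k(1-t)\}^2\le r_k^2(1-t)^2+3r_k^3 .
$$
Every moment $EW^i$ is nonnegative, being a positive multiple of the squared norm of $\int(\Sigma^{-1/2}x)^{\otimes i}d\nu$. By (i), the last sum in (9) is therefore at most
$$
(5r_k)^3\{Ee^{W/(5r_k)}-1\}\le250r_k^3.
$$
Adding the three terms in (9) proves (ii). $\square$

The last lemma is standard (see Owen, 1990, 2001). We include the argument for triangular arrays.

**Lemma 6.** *Let $Y_1,\ldots,Y_m$ be i.i.d. in $\mathbb R^k$, with $k$ fixed and a law depending on $m$. Let $l$ be their empirical likelihood statistic for mean zero.*

*(i) If $\sqrt m\,EY_1\to a$, $EY_1Y_1^T\to I$ and $E\|Y_1\|^21(\|Y_1\|>m^{1/4})\to0$, then $l$ converges in distribution to $\chi^2_{k,\|a\|^2}$.*

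*(ii) If $w_i=c^TY_i$, for some nonrandom $c=c_m$, satisfies $Ew_1^4=O(1)$ and $\sqrt m\,Ew_1\to\infty$, then $l\to\infty$ in probability.*

*Proof.* By Lagrange duality,
$$
l=\sup_\beta\,2\sum_i\log(1+\beta^TY_i/\sqrt m),
$$
where the logarithm of a nonpositive number is $-\infty$.

In (i), the Lindeberg condition shows that $T_m=m^{-1/2}\sum Y_i$ converges in distribution to $N(a,I)$. It also gives $m^{-1}\sum Y_iY_i^T=I+o_p(1)$ and $\max\|Y_i\|=o_p(\sqrt m)$. The objective is thus $2\beta^TT_m-\|\beta\|^2+o_p(1)$, uniformly on compact sets. It is concave, so $l=\|T_m\|^2+o_p(1)$.

In (ii), we have $\max|w_i|=o_p(\sqrt m)$. Take $\beta=c$ and use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. This gives $l/2\ge\sqrt m\,Ew_1+O_p(1)$. $\square$

**Proof of Theorem 1.** The components of $g^*$ are uncorrelated under $H_0$, and
$$
\tau_{g^*}(\mu)=mb\sum_{j>d-k+1}\frac{(e_j^T\mu)^2}{\lambda_j}+\frac m{\Lambda_k}\binom b2\Big\{\sum_{j\le d-k+1}(e_j^T\mu)^2\Big\}^2. \tag{10}
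$$
This is at least $\tau^*$ whenever $\|\mu\|\ge\rho$. Since $g^*\in\mathcal G_k$, only the last inequality of the theorem remains.

Let $g\in\mathcal G_k$. Replacing $g$ by $\Omega^{-1/2}g$, we may assume $\Omega=I$. We must find a $\mu$ of norm $\rho$ with $\|\psi_g(\mu)\|^2\le q^2+253q^{12/5}$. The assumption $q^2\le1/60$ gives $q^{4/5}\le1/5$.

If $r_k\le q^{4/5}$, apply Lemma 3 to $\psi(x)=\psi_g(\rho x)$, with $f=0$, $\delta_2=0$ and $\delta_3=\max\|\psi\|$. Lemma 5(ii) gives the required bound.

If $r_k>q^{4/5}$, then $q<r_k$, so $t>0$. By (4), $r_0^2\le2q^2$ and
$$
r_0^2\le q^2+q^4/r_k^2\le q^2+q^{12/5}.
$$
Bessel's inequality at $\mu=\rho e_d$ now gives
$$
\|\psi_g(\mu)\|^2\le e^{r_0^2}-1\le r_0^2+r_0^4\le q^2+5q^{12/5}.\qquad\square
$$

**Proof of Theorem 2.** Again take $\Omega=I$. The claim is trivial along subsequences with $\tau^*\to\infty$. We may therefore assume that $\tau^*$ has a finite limit, and that $\tau_2$ is either bounded or tends to infinity.

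Let $h$ range over the components of $g$, their pairwise products, and the function $\|g\|^21(\|g\|>m^{1/4})$. By (C1), $E_0h^2=O(1)$, and the last of these functions has null expectation $o(1)$. Put $\Delta_h(x)=E_0\{h(L_x-1)\}$. By Lemma 6(i), applied along further subsequences, it suffices to find $x\in\mathbb S$ with
$$
m\|\psi_g(\rho x)\|^2\le\tau^*+o(1),\qquad\Delta_h(x)\to0\ \text{ for every }h. \tag{11}
$$

If $\tau_2\to\infty$, then (4) gives $\tau_1=\tau^*+o(1)$. In this case $x=e_d$ satisfies (11), because $E_0(L_x-1)^2=e^{\tau_1/m}-1$.

Suppose that $\tau_2$ is bounded. Then $r_k^2=O(1/m)$, and (C2) gives $r_{k+1}^2=o(m^{-1/2})$. For $\nu\in\mathcal J_{k+1}$, the Cauchy–Schwarz inequality on four independent blocks gives
$$
\int\Delta_h^4\,d\nu=\Big\langle h^{\otimes4},\int(L_x-1)^{\otimes4}d\nu\Big\rangle\le(E_0h^2)^2\{E(e^W-1)^4\}^{1/2}=O(r_{k+1}^2).
$$
The last step uses $(e^W-1)^4\le W^4e^{4|W|}$ and Lemma 5(i), and is uniform in $\nu$.

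Choose $K\to\infty$ so slowly that $Kr_{k+1}^2=o(m^{-1/2})$, and put $f=K\sum_h\Delta_h^4$. Since $|s|\le Ks^4+K^{-1/3}$ for all real $s$, we have $\|\psi_g(\rho x)\|\le f(x)+kK^{-1/3}$. Lemma 3 therefore applies with
$$
\delta_1^2=q^2+253r_k^3,\qquad\delta_2=o(m^{-1/2}),\qquad\delta_3=kK^{-1/3}.
$$
The point it provides satisfies (11). $\square$

**Proof of Theorem 3.** Let $Z$ and $Z'$ be independent and satisfy the moment conditions in (C3). Conditioning on $Z$ and using Minkowski's inequality, we have, for any symmetric $A$,
$$
E(Z^TAZ')^4\le\kappa E\|AZ\|^4\le\kappa^2\|A\|_F^4. \tag{12}
$$
Since $\kappa\ge3$, standardized sums and differences of the $Z_i$ satisfy (C3) with the same $\kappa$.

Put $A=\Sigma^{1/2}(I-H)\Sigma^{1/2}$, $R=R(H)=\|A\|_F^2$ and $B=\binom b2$. For one block, put
$$
S=\sum_iZ_i,\qquad U=\sum_{i<j}Z_i^TAZ_j.
$$
Then $EU=0$, $EU^2=BR$ and $E(US)=0$. The variables $Z_j^TA\sum_{i<j}Z_i$ are martingale differences, so Burkholder's inequality and (12) give $EU^4=O(B^2R^2)$.

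Let $\Pi$ be the orthogonal projection on the column space of $\Sigma^{1/2}C$. Write $\theta=\Sigma^{-1/2}\mu$, $\theta_1=\Pi\theta$ and $\theta_2=\theta-\theta_1$. Then $\mu_\perp=\Sigma^{1/2}\theta_2$ and $A\theta_2=\Sigma\theta_2$. With
$$
a_1=b\|\theta_1\|^2,\qquad a_2=\sqrt{B/R}\,\|\mu_\perp\|^2,
$$
we have $\tau_{C,H}(\mu)=m(a_1+a_2^2)$.

Empirical likelihood is unchanged by invertible linear transformations of the equations. We may thus replace the linear part of (2) by
$$
v=b^{-1/2}\Pi(b\theta+S),
$$
regarded as a vector in the range of $\Pi$. It has identity covariance matrix and $\|Ev\|^2=a_1$. The quadratic part of (2) equals $B\theta^TA\theta+(b-1)\theta^TAS+U$. Subtracting $(b-1)\sqrt b\,\theta^TAv$ and dividing by $\sqrt{BR}$ turns it into
$$
u=\sqrt{B/R}\,(\|\mu_\perp\|^2-\theta_1^TA\theta_1)+\frac U{\sqrt{BR}}+u',\qquad u'=\frac{(b-1)\theta^TA(I-\Pi)S}{\sqrt{BR}}.
$$
In particular, $|Eu-a_2|\le a_1$.

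The matrix $(I-\Pi)A(I-\Pi)=(I-\Pi)\Sigma(I-\Pi)$ is positive semidefinite, with operator norm at most $\sqrt R$. Hence
$$
\|(I-\Pi)A\theta\|^2\le2\sqrt R\,\|\mu_\perp\|^2+2R\|\theta_1\|^2 .
$$
It follows that $Eu'^2\le6a_2+4a_1$. Moreover, $Eu'^4\le\kappa(Eu'^2)^2$.

Consider arbitrary sequences $C,H,\mu$. After passing to subsequences, there are three cases.

- If $m(a_1+a_2^2)$ is bounded, then $Eu'^4\to0$ and $\sqrt m(Eu-a_2)\to0$. Lemma 6(i) applies to $(u,v)$ and gives the result.
- If $ma_1\to\infty$, apply Lemma 6(ii) to $\theta_1^Tv/(\|\theta_1\|\sqrt{1+a_1})$.
- If $ma_1$ is bounded and $ma_2^2\to\infty$, apply Lemma 6(ii) to $u/(1+a_2)$.

In the last two cases, the power and $\pi\{\tau_{C,H}(\mu)\}$ both tend to one. This proves the uniform approximation. The null limit follows by taking $\mu=0$ and varying $\alpha$. For $g^*$, the quantity $\tau_{C,H}(\mu)$ equals (10), which gives the last assertion. $\square$

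We record a consequence of the inequality $\|\mu\|\le\sqrt{\lambda_d}\|\theta_1\|+\|\mu_\perp\|$. Taking $s=\min(1,\sqrt{\lambda_d}\|\theta_1\|/\rho)$ shows that
$$
\inf_{\|\mu\|\ge\rho}\tau_{C,H}(\mu)\ge\min_{0\le s\le1}\Big\{\tau_1s^2+\tau_2\frac{\Lambda_k}{R(H)}(1-s)^4\Big\}. \tag{13}
$$

**Proof of Corollary 1.** Here $\tau_1\ge2m\rho^2/\sqrt{\operatorname{tr}(\Sigma^2)}\to\infty$. For system (1), the right-hand side of (13) therefore tends to $\tau_0$. This value is attained in the limit by $\mu\perp\mathbf 1_d$, so by Theorem 3 the smallest power tends to $\pi(\tau_0)$.

Since $\tau_1\to\infty$, we have $\tau^*\to\tau_0$ if and only if $\tau_2\to\tau_0$. The result follows because $\pi$ is strictly increasing and
$$
\tau_2=\frac{\tau_0+o(1)}{1-\lambda_d^2/\operatorname{tr}(\Sigma^2)}.\qquad\square
$$

**Proof of Theorem 4.** Let $\mathcal L$ be the span of $D_1,\ldots,D_p$, and let $\mathcal H$ be the space of symmetric matrices with range in $\mathcal L$. We first show that $\mathcal H$ contains a nearly optimal matrix of rank at most $k-1$. This step adapts the randomized range finder of Halko, Martinsson and Tropp (2011).

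Use eigenvector coordinates in which $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, with the $k-1$ largest eigenvalues in $\Sigma_1$. Write $(D_1,\ldots,D_p)=\Sigma^{1/2}\mathbf Z$, and split the rows of $\mathbf Z$ correspondingly into $\mathbf Z_1$ and $\mathbf Z_2$. By (C3),
$$
\mathbf Z_1\mathbf Z_1^T/p=I+o_p(1),\qquad E\|\Sigma_2\mathbf Z_2\mathbf Z_1^T\|_F^2\le\kappa kp\Lambda_k .
$$
Thus $\dim\mathcal L\ge k-1$ with probability tending to one, and $F=\Sigma_2\mathbf Z_2\mathbf Z_1^T(\mathbf Z_1\mathbf Z_1^T)^{-1}$ satisfies $\|F\|_F^2=O_p(\Lambda_k/p)$. The columns of
$$
\begin{pmatrix}\Sigma_1\\F\end{pmatrix}=\Sigma\mathbf Z\mathbf Z_1^T(\mathbf Z_1\mathbf Z_1^T)^{-1}
$$
lie in $\Sigma^{1/2}\mathcal L$. Let $\Pi$ project on their span, and put $T=\operatorname{diag}(\Sigma_1,0)$. Then $\|(I-\Pi)T\|_F\le\|F\|_F$, and so $\|T-\Pi T\Pi\|_F\le2\|F\|_F$. The matrix $H_*=\Sigma^{-1/2}\Pi T\Pi\Sigma^{-1/2}$ lies in $\mathcal H$, has rank at most $k-1$, and satisfies
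$$
R(H_*)\le(\sqrt{\Lambda_k}+2\|F\|_F)^2=\Lambda_k\{1+o_p(1)\}. \tag{14}
$$

Next condition on $D_1,\ldots,D_p$. The functions $V_1^T(sI-H)V_{N+1}$, with $s\in\mathbb R$ and $H\in\mathcal H$, form a linear space of dimension at most $p^2+1$. By (12), the empirical Gram matrix of an orthonormal basis of this space differs from the identity by $O_p(p^2/\sqrt N)=o_p(1)$ in Frobenius norm. The same argument for linear functions shows that $Q$ exists with probability tending to one, and that $Q^T\Sigma Q=I+o_p(1)$ in operator norm.

Write $\|H\|_N^2=N^{-1}\sum_i(V_i^THV_{N+i})^2$. It follows that, uniformly in $H=Q\Gamma Q^T\in\mathcal H$,
$$
\hat R(H)=R(H)\{1+o_p(1)\},\qquad\|H\|_N^2=\|\Gamma\|_F^2\{1+o_p(1)\}. \tag{15}
$$
Put $\tilde H=Q\tilde\Gamma Q^T$. The normal equations give $\hat R(H)=\hat R(\tilde H)+\|H-\tilde H\|_N^2$ on $\mathcal H$. The Eckart–Young theorem and (15) give
$$
\|\hat H-\tilde H\|_N^2\le\|H_*-\tilde H\|_N^2\{1+o_p(1)\}.
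$$
Hence $\hat R(\hat H)\le\hat R(H_*)\{1+o_p(1)\}$. Together with (14), (15) and $R(\hat H)\ge\Lambda_k$, this proves that $R(\hat H)/\Lambda_k\to1$ in probability.

The remaining observations are independent of $(\hat C,\hat H)$ and form $m\{1+o(1)\}$ blocks. Applying Theorem 3 conditionally gives the null limit. Combined with (13), it also shows that the smallest conditional power is at least $\pi(\tau_*)-o_p(1)$, where
$$
\tau_*=\min_{0\le s\le1}\{\tau_1s^2+\tau_2(1-s)^4\}\le\tau^*.
$$
By convexity, $(1-s)^4\ge5/16-s/2$, so $s^2+(1-s)^4\ge1/4$. Therefore
$$
\tau_*\ge\min(\tau_1,\tau_2)/4\ge\tau^*/4.
$$

For the last assertion, it is enough to consider subsequences on which $\tau^*$ has a finite positive limit. Then $\min(\tau_1,\tau_2)$ is bounded away from zero and infinity. Since
$$
\frac{\tau_1^2}{\tau_2}=\frac{2b}{b-1}\cdot\frac{m\Lambda_k}{\lambda_d^2},
$$
the additional assumption forces one of $\tau_1$ and $\tau_2$ to tend to infinity. Both $\tau_*$ and $\tau^*$ then differ from the other one by $o(1)$. This completes the proof. $\square$
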